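# Tree-by-Tree Monotonicity Constraints Can Make Random Forests Inconsistent

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Mondrian forests fit each tree by minimizing a convex empirical risk and then average the trees, so a convex shape constraint can be imposed one tree at a time. We study this procedure for monotonicity in all $d$ coordinates, assuming a monotone target, uniform covariates, and a smooth, strongly convex conditional risk. Although the constraint is true, it can ruin the estimator. If $d\ge2$ and the target is nonconstant but does not depend on some coordinate, a Mondrian forest with polynomially bounded lifetime has $L^2$ error at least of order $1/\ln n$. In the plane this order is attained for Lipschitz targets. In all sufficiently high dimensions (our proof gives $d\ge10^7$), the forest is inconsistent for every nonconstant target, whatever the lifetimes, the pruning and the number of trees. Breiman's regression forest, with its leaves refitted under the constraint, is inconsistent already for $d\ge3$ if fewer than $d/2$ features are tried at each split and the target has continuous, positive partial derivatives. Replacing Mondrian partitions by Poisson grids leaves the infinite unconstrained forest unchanged and gives the constrained forest the rate $n^{-p/(2p+d)}$ for $p$-Hölder targets, $p\le1$.

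## 1 Introduction

A random forest (Breiman, 2001) averages many randomized decision trees. Its splits depend on the data, and its consistency is known under structural conditions such as additivity (Scornet et al., 2015; Klusowski and Tian, 2024). More is known when the partitions are independent of the data. Mondrian forests (Lakshminarayanan et al., 2014) are consistent in every dimension and attain minimax rates for Lipschitz regression (Mourtada et al., 2020).

Zhan, Wang and Xia (2024) extended Mondrian forests to general convex losses. Each tree solves one optimization problem over the whole domain, in contrast to the pointwise approach of Athey et al. (2019). They point out that this global formulation can accommodate shape constraints, and they carry this out for the normalization of a density. This raises a basic question: does a forest keep its guarantees when a correct shape constraint is imposed on every tree?

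We answer the question for monotonicity. Relabelling leaves by isotonic regression was proposed for single trees by van de Kamp et al. (2009) and for forests by Bonakdarpour et al. (2018), whose experiments showed no loss of accuracy. The "exact estimator" of the latter paper has the same constraints as ours, but weights the leaves equally where we use the empirical risk. The same constraints appear in Chipman et al. (2022) and Auguste et al. (2020), where they also affect the choice of splits. Isotonic regression without trees is consistent in every dimension (Han et al., 2019). We know of no earlier consistency result, positive or negative, for forests with isotonically refitted leaves.

Under the assumptions of Section 4, which include uniform covariates and a monotone target, our contributions are the following.

- For arbitrary partitions, the forest is consistent if and only if the monotone functions on its individual partitions approximate the target on average (Theorem 1).
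- For $d\ge10^7$, monotone Mondrian forests are inconsistent for every nonconstant target (Theorem 2).
- For every $d\ge2$, a nonconstant target with one irrelevant feature forces an approximation error of order at least $1/\ln\lambda$ at lifetime $\lambda$ (Theorem 3). For $d=2$ we prove consistency, a matching upper bound for Lipschitz targets, and an exact limit in a least squares example (Theorem 4).
- Breiman's forest with monotone least squares leaves is inconsistent when fewer than $d/2$ features are tried at each split and the target has continuous, positive partial derivatives (Theorem 5).
- Poisson grids remove these failures (Theorem 6).

The reason is geometric. An unconstrained prediction at $x$ depends only on the cell containing $x$. A constraint links neighbouring cells, and chains of small, misaligned cells can transmit an inequality between distant points that are not ordered. Our results do not contradict those of Zhan et al. (2024), who do not treat monotonicity.

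## 2 Background and Preliminaries

### 2.1 Task in statistical learning

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, with $X$ uniform on $[0,1]^d$. For a loss $\ell$, write
$$R(g)=\mathbf E\,\ell(g(X),Y),\qquad \hat R(g)=\frac1n\sum_{i=1}^n\ell(g(X_i),Y_i).$$
Inequalities between vectors are coordinatewise. A function is *monotone* if $x\le y$ implies $g(x)\le g(y)$, and *nonconstant* if it is not almost everywhere constant. We fix $\beta>0$ and let $\mathcal M$ be the class of monotone functions $[0,1]^d\to[-\beta,\beta]$. The norm and inner product of $L^2([0,1]^d)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. An estimator $\hat h_n$ of $m$ is *consistent* if $\mathbf E\|\hat h_n-m\|\to0$.

### 2.2 Mondrian partitions

In the Mondrian process, a box waits an exponential time whose rate is the sum of its side lengths. A side is then chosen with probability proportional to its length and cut at a uniform point. The two children evolve independently by the same rule. We assign the cut itself to the upper child, so cells contain their lower faces.

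Stopping at time $\lambda$ gives the partition $\Pi_\lambda$, with law $MP(\lambda)$. A *pruning* is the partition given by a finite subtree containing the root. We use the following standard facts (Roy and Teh, 2008; Mourtada et al., 2020).

- **Restriction.** The restriction of $\Pi_\lambda$ to an axis-parallel box, possibly of lower dimension, is a Mondrian partition of that box with lifetime $\lambda$.
- **Invariance.** The process commutes with translations and permutations of coordinates. Dilating space by a factor $r$ divides the lifetime by $r$.
- **One cell.** The $2d$ distances from $x$ to the faces of its cell are independent exponential variables of rate $\lambda$, truncated at the boundary of the cube.

## 3 Methodology

Let $\Pi$ be a partition of the cube into finitely many boxes of positive volume. Let $\mathcal M(\Pi)$ consist of the functions in $\mathcal M$ that are constant on each cell. Given partitions $\Pi^1,\dots,\Pi^B$, the *monotone forest* is
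$$\hat h_n=\frac1B\sum_{b=1}^B\hat g_{\Pi^b},\qquad \hat g_\Pi\in\arg\min_{g\in\mathcal M(\Pi)}\hat R(g).\tag{1}$$
With Mondrian partitions and without monotonicity, this is the estimator of Zhan et al. (2024).

Write $x\preceq_\Pi y$ if $g(x)\le g(y)$ for every $g\in\mathcal M(\Pi)$. This relation is transitive. It holds when $x\le y$, and also when $x$ and $y$ share a cell. If it holds for a refinement of $\Pi$, or for the restriction of $\Pi$ to a box, then it holds for $\Pi$.

A brick wall shows how far $\preceq_\Pi$ can be from $\le$. Moving left within a brick, then up into the next row, and repeating, one travels left at a positive speed however small the bricks are.

## 4 Main results

**Assumption 1.** The function $\ell(\cdot,y)$ is convex and $M(y)$-Lipschitz on $[-\beta,\beta]$, where $\mathbf E(M(Y)^2\mid X)\le M_0^2$. Also $\mathbf E|\ell(0,Y)|<\infty$.

**Assumption 2.** For every $x$, the conditional risk $r(v,x)=\mathbf E(\ell(v,Y)\mid X=x)$ is twice differentiable in $v\in[-\beta,\beta]$, with
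$$0<\kappa_0\le r''(v,x)\le\kappa_1,\qquad |r''(v,x)-r''(v',x)|\le\kappa_2|v-v'|.$$
Its minimizer $m(x)$ is monotone in $x$, and $\sup|m|<\beta$.

Both assumptions hold throughout. They make the regret $R(g)-R(m)$ comparable to $\|g-m\|^2$, so our lower bounds also give lower bounds on the regret. Positive constants $c,C$ may depend on $d$, $\beta$, the loss and the distribution, but never on $n$, $B$ or $\lambda$. The number of trees may depend on $n$ arbitrarily. Put
$$\Delta(\Pi)=\min_{g\in\mathcal M(\Pi)}\|g-m\|,\qquad \varepsilon_n=n^{-1/(2d+4)}.$$

**Theorem 1 (Error of a monotone forest).** *Let $\Pi^1,\dots,\Pi^B$ be arbitrary, possibly data-dependent, partitions, and let $\mathcal A_n=B^{-1}\sum_b\mathbf E\Delta(\Pi^b)^2$. Then*
$$c\,\mathcal A_n-C\varepsilon_n\le\mathbf E\|\hat h_n-m\|\le C\sqrt{\mathcal A_n}+C\varepsilon_n.$$
*In particular, the forest is consistent if and only if $\mathcal A_n\to0$.*

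**Theorem 2 (Inconsistency in high dimension).** *Let $d\ge10^7$ and let $m$ be nonconstant. If each $\Pi^b$ is a possibly data-dependent pruning of a Mondrian process, then*
$$\mathbf E\|\hat h_n-m\|\ge c-C\varepsilon_n.$$

**Remark.** There is no bound on the depth of the trees. The failure persists with infinite data and cells whose diameters tend to zero. The number $10^7$ comes from crude estimates chosen to keep the proof short.

In lower dimensions, polynomial rates already fail.

**Theorem 3 (Logarithmic lower bounds).** *Let $d\ge2$ and $\lambda\ge2$. Let each $\Pi^b$ be a possibly data-dependent pruning of an $MP(\lambda)$ partition.*

*(a) If $m$ is nonconstant and does not depend on one of the coordinates, then*
$$\mathbf E\|\hat h_n-m\|\ge\frac{c}{\ln\lambda}-C\varepsilon_n.$$

*(b) If $m\in C^2([0,1]^d)$ and at some point one partial derivative vanishes while another does not, then*
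$$\mathbf E\|\hat h_n-m\|\ge c(\ln\lambda)^{-2d-4}-C\varepsilon_n.$$

For these targets, a polynomial rate requires a lifetime exponential in a power of $n$. In the plane, part (a) is sharp.

**Theorem 4 (The planar case).** *Let $d=2$, let each $\Pi^b$ have law $MP(\lambda_n)$, and let $2\le\lambda_n\to\infty$.*

*(a) The forest is consistent.*

*(b) If $m$ is $p$-Hölder with $0<p\le1$, then $\mathbf E\|\hat h_n-m\|\le C(\ln\lambda_n)^{-p}+C\varepsilon_n$.*

*(c) Let $\ell(v,y)=(v-y)^2$, $m(x)=x_1$ and $\varepsilon_n\ln\lambda_n\to0$. With $\psi(x)=x_2-\frac12$,*
$$\mathbf E\big\|(\ln\lambda_n)(\hat h_n-m)-\psi\big\|\to0,\qquad\text{and hence}\qquad \mathbf E\|\hat h_n-m\|\sim\frac1{\sqrt{12}\,\ln\lambda_n}.$$

**Remark.** In part (c), the constraint creates a linear effect of the irrelevant feature, with slope $1/\ln\lambda_n$. It appears in every tree, so averaging does not reduce it.

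We now turn to Breiman's forest, in the subsampling form of Scornet et al. (2015). Each tree uses $n'$ observations drawn without replacement. At each node, $q$ candidate features are drawn uniformly and independently of everything else. A node with at least two observations is split along a candidate feature so as to maximize the decrease in squared error. Any data-dependent pruning may follow, which covers limits on depth or on the number of leaves. Finally, the leaves are fitted as in (1), using the tree's subsample.

**Theorem 5 (Inconsistency of Breiman's forest).** *Let $d\ge3$, $1\le q<d/2$ and $n'\to\infty$. Let $\ell(v,y)=(v-y)^2$, with $\mathbf E(Y^2\mid X)$ bounded. If $m\in C^1([0,1]^d)$ has strictly positive partial derivatives, then*
$$\liminf_{n\to\infty}\mathbf E\|\hat h_n-m\|>0.$$

**Remark.** This includes the usual regression default $q=\lfloor d/3\rfloor$ (Liaw and Wiener, 2002) and the model $Y=X^{(1)}+\dots+X^{(d)}+\xi$ with Gaussian noise. For that model the suitably stopped unconstrained forest is consistent (Klusowski and Tian, 2024).

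## 5 Model selection: the choice of partition

Theorems 2 and 3 allow data-dependent stopping, so within their ranges no rule for selecting the lifetime can help. Changing the partition does help.

A *Poisson grid* with lifetime $\lambda$ is the product of $d$ independent partitions of $[0,1]$, each cut at the points of a Poisson process of rate $\lambda$. The cell containing a given point has the same law as under $MP(\lambda)$; O'Reilly and Tran (2024) use this identity for unconstrained forests. The two constructions therefore give exactly the same unconstrained forest as $B\to\infty$. Under the constraint they behave very differently.

**Theorem 6 (Poisson grids).** *Let $d\ge1$ and let each $\Pi^b$ be a Poisson grid with lifetime $\lambda_n\to\infty$, independent of the data. Then the monotone forest is consistent. If $m$ is $p$-Hölder with $0<p\le1$, then*
$$\mathbf E\|\hat h_n-m\|\le C\lambda_n^{-p}+C\sqrt{(1+\lambda_n)^d/n}.$$
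*For $\lambda_n\asymp n^{1/(2p+d)}$, the error is $O(n^{-p/(2p+d)})$.*

## 6 Examples

In each example we take $m$ monotone with $\sup|m|<\beta$ and check the remaining conditions.

### 6.1 Least squares regression

For $\ell(v,y)=(v-y)^2$ we have $r''=2$ and $M(y)=2(\beta+|y|)$. The assumptions hold if $\mathbf E(Y^2\mid X)$ is bounded.

### 6.2 Generalized regression

For a canonical exponential family, $\ell(v,y)=\varphi(v)-vy$ and $r''=\varphi''$. Logistic regression has $\varphi(v)=\ln(1+e^v)$ and Poisson regression has $\varphi(v)=e^v$. Both satisfy the assumptions, with $m$ the natural parameter.

### 6.3 Huber's loss and quantile regression

Both losses are Lipschitz. For Huber's loss with fixed threshold $\delta$, we have $r''(v,x)=\mathbf P(|Y-v|\le\delta\mid X=x)$. It suffices that this probability be bounded below and the conditional density be bounded above. For the check loss, $r''(v,x)$ is the conditional density at $v$. It suffices that this density be Lipschitz and bounded above and below on $[-\beta,\beta]$, uniformly in $x$. Additive Gaussian noise meets both sets of conditions.

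## 7 Conclusion

Imposing a true monotonicity constraint on each tree can turn a consistent forest into an inconsistent one. The outcome depends on how the cells fit together, which the law of a single cell does not determine.

We do not know whether monotone Mondrian forests are consistent for every monotone target when $3\le d<10^7$, nor what happens to Breiman's forest when $q\ge d/2$. Theorems 2–5 do not cover algorithms that alter their splits to respect the constraint, or that fit the trees jointly.

## Appendix A. Proofs

### A.1 Reduction to approximation

Let $g_\Pi$ be the unique minimizer of $R$ over the compact convex set $\mathcal M(\Pi)$. Assumption 2 gives
$$R(g)-R(g_\Pi)\ge\frac{\kappa_0}2\|g-g_\Pi\|^2\quad(g\in\mathcal M(\Pi)),\qquad \Delta(\Pi)\le\|g_\Pi-m\|\le\sqrt{\frac{\kappa_1}{\kappa_0}}\,\Delta(\Pi).\tag{A.1}$$
The first lemma is a standard empirical process bound.

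**Lemma A1.** *(i) $\mathbf E\sup_\Pi\|\hat g_\Pi-g_\Pi\|\le C\varepsilon_n$. (ii) For a fixed partition with $K$ cells, $\mathbf E\|\hat g_\Pi-g_\Pi\|\le C\sqrt{K/n}$.*

*Proof.* Let $\nu=\hat R-R$ and let $\sigma_i$ be independent random signs. For $g_0\in\mathcal M$, $\mathcal G\subset\mathcal M$ and $j\in\{1,2\}$, symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbf E\sup_{g\in\mathcal G}|\nu(g)-\nu(g_0)|^j\le4^j\,\mathbf E\sup_{g\in\mathcal G}\Big|\frac1n\sum_i\sigma_iM(Y_i)(g-g_0)(X_i)\Big|^j.\tag{A.2}$$

(i) By (A.1), $\kappa_0\|\hat g_\Pi-g_\Pi\|^2\le4\sup_{g\in\mathcal M}|\nu(g)-\nu(0)|$ for every $\Pi$.

Divide the cube into $k^d$ congruent cubes $A$. Let $\omega_A\le2\beta$ be the increment of $g$ from the lower to the upper corner of $A$. These increments telescope along diagonals, so $\sum_A\omega_A\le2\beta dk^{d-1}$. Replacing $g$ by its lower corner values gives
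$$\Big|\frac1n\sum_i\sigma_iM(Y_i)g(X_i)\Big|\le\beta\sum_A\Big|\frac1n\sum_{X_i\in A}\sigma_iM(Y_i)\Big|+\sum_A\frac{\omega_A}n\sum_{X_i\in A}M(Y_i).$$
After centring the last inner sum, the expected supremum is at most $3\beta M_0\sqrt{k^d/n}+2\beta dM_0/k$. Take $k=\lceil n^{1/(d+2)}\rceil$ and apply (A.2) and Jensen's inequality.

(ii) Let $W(t)$ be the supremum of $|\nu(g)-\nu(g_\Pi)|$ over $g\in\mathcal M(\Pi)$ with $\|g-g_\Pi\|\le t$. Expanding in normalized cell indicators, (A.2) and Cauchy–Schwarz give $\mathbf EW(t)^2\le16t^2M_0^2K/n$.

Suppose $\|\hat g_\Pi-g_\Pi\|\ge t$. By convexity, the point at distance $t$ from $g_\Pi$ on the segment to $\hat g_\Pi$ has empirical risk at most $\hat R(g_\Pi)$. Then (A.1) gives $W(t)\ge\kappa_0t^2/2$. This event has probability at most $CK/(nt^2)$. Integrating over $t$ completes the proof. ∎

The next lemma shows that the errors of different trees cannot cancel. It starts from the classical orthogonality of isotonic residuals to functions of the fit (Robertson et al., 1988).

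**Lemma A2.** *For any partitions, the average $\bar g=B^{-1}\sum_bg_{\Pi^b}$ satisfies*
$$\frac1B\sum_b\|g_{\Pi^b}-m\|^2\le C\|\bar g-m\|.$$

*Proof.* Write $g=g_\Pi$, $u=g-m$ and $\gamma=1+\kappa_2/\kappa_0$. Replacing $g$ by $\max(g,\inf m)$ cannot increase the risk, so $g\ge\inf m>-\beta$. Hence $g-te^{\gamma g}\in\mathcal M(\Pi)$ for small $t>0$. Differentiating at $t=0$ gives
$$\int e^{\gamma g(x)}r'(g(x),x)\,dx\le0.$$

We have $r'(g(x),x)=u\,k_x(u)$, where $k_x(u)=\int_0^1r''(m(x)+su,x)\,ds$. By Assumption 2, $|\ln(k_x(u)/k_x(0))|\le(\gamma-1)|u|$. Set $w(x)=e^{\gamma m(x)}k_x(0)$. This weight is bounded above and away from zero, and it does not depend on $\Pi$. Checking the two signs of $u$ separately, and using $|u|\le2\beta$,
$$e^{\gamma g}r'(g,x)=w\,ue^{\gamma u}\frac{k_x(u)}{k_x(0)}\ge w\,ue^u\ge w\,(u+e^{-2\beta}u^2).$$
Thus $\|g_\Pi-m\|^2\le C\langle w,m-g_\Pi\rangle$. The right side is affine in $g_\Pi$, so we may average over the trees and apply Cauchy–Schwarz. ∎

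*Proof of Theorem 1.* Lemma A1(i) gives $\mathbf E\|\hat h_n-\bar g\|\le C\varepsilon_n$. The upper bound follows from (A.1) and the triangle inequality. The lower bound follows from (A.1) and Lemma A2. ∎

We record one way to bound $\Delta$ from below. If $x\preceq_\Pi y$ and $g\in\mathcal M(\Pi)$, then $m(x)-m(y)\le|g-m|(x)+|g-m|(y)$. So whenever $A$ and $A+v$ lie in the cube,
$$2\,\mathbf E\Delta(\Pi)\ge\int_A\mathbf P(x\preceq_\Pi x+v)\,\big(m(x)-m(x+v)\big)_+\,dx.\tag{A.3}$$

### A.2 High dimension

We construct chains that descend in almost all coordinates at once. The induction over scales is in the spirit of fractal percolation (Chayes et al., 1988).

Let $N=160$. For $S\subset\{1,\dots,d\}$, let $z^S$ have coordinates $1$ on $S$ and $-1/2$ elsewhere.

**Lemma A3.** *Let $d\ge10^7$. For every $\lambda\ge0$, the Mondrian partition of $[-1,1]^d$ satisfies*
$$\pi(\lambda):=\mathbf P\big(0\preceq_{\Pi_\lambda}z^S\text{ for some }S\text{ with }|S|=N\big)\ge\tfrac12.$$

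*Proof.* The function $\pi$ is nonincreasing. The event holds if there is no cut, so $\pi(\lambda)\ge e^{-2d\lambda}\ge1/2$ for small $\lambda$. With $\rho=1/10$, it suffices to prove that $\pi(\rho\lambda)\ge1/2$ implies $\pi(\lambda)\ge1/2$.

*Step 1: a sequence of independent cells.* Run the process without stopping, and follow one branch $V_0=[-1,1]^d\supset V_1\supset\dots\supset V_N$. Let the cut of $V_{k-1}$ have direction $j_k$, position $s_k$ and time $\tau_k$. Take $V_k$ to be the upper child if $s_k<0.7$, and the lower child otherwise. If $0.2<s_k<0.7$, call the lower child a *work cell*.

Let $\mathcal D$ be the event that $j_1,\dots,j_N$ are distinct. A side that has been cut is shorter than an uncut side, so
$$\mathbf P(\mathcal D^c)\le\sum_{k<N}\frac kd\le\frac{N^2}{2d}.$$
The relative positions of the cuts are independent and uniform on $[0,1]$. The number $J$ of them in $(0.6,0.85)$ is $\mathrm{Bin}(N,1/4)$. On $\mathcal D$, it equals the number of work cells.

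Condition on all the $(j_k,s_k,\tau_k)$, and assume $\mathcal D$. The restrictions of $\Pi_\lambda$ to the work cells are independent Mondrian partitions, with lifetimes $(\lambda-\tau_k)_+\le\lambda$. The lower corners of successive work cells are nondecreasing. Every side of a work cell has one of two forms:

- lower endpoint $-1$ and upper endpoint greater than $0.2$;
- lower endpoint less than $0.7$ and upper endpoint $1$.

*Step 2: a walk through the work cells.* Start at $x=0$ and visit the work cells in order. At a work cell with lower corner $l$, first raise each $x_i$ to $\max(x_i,l_i+\rho)$. Then inspect the restriction of $\Pi_\lambda$ to $Q=x+[-\rho,\rho]^d$.

Call the visit a *success* if $x\preceq x+\rho z^S$ in this restriction for some $S$ of size $N$. In that case choose such an $S$ uniformly and move to $x+\rho z^S$. Otherwise stay at $x$. Stop after 13 successes, or when a chosen set meets an earlier chosen set (a *collision*), or when the work cells run out. At all times $0\preceq_{\Pi_\lambda}x$.

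Before a collision, each coordinate has belonged to at most one chosen set. So at each inspection,
$$l_i+\rho\le x_i\le\max(0,l_i+\rho)+\rho.$$
The $i$th side of $Q$ therefore lies in $[l_i,\max(0.2,l_i+0.3)]$. By Step 1, $Q$ is contained in the current work cell.

*Step 3: the probability of 13 successes.* The cube $Q$ is determined by the branch and the earlier visits. By independence, restriction and scaling, each visit succeeds with conditional probability at least $\pi(\rho\lambda)\ge1/2$.

Given a success, permutation invariance makes the chosen set uniform among the sets of size $N$. It meets a given earlier set with probability at most $N^2/d$. Hence a collision has probability at most $\binom{13}2N^2/d$.

Given the branch, the probability of running out of work cells with no collision and at most 12 successes is at most $\mathbf P(\mathrm{Bin}(J,1/2)\le12\mid J)$. Its expectation is bounded by Cantelli's inequality:
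$$\mathbf P\big(\mathrm{Bin}(160,1/8)\le12\big)\le\frac{17.5}{17.5+8^2}<0.22.$$
Since $78.5\,N^2/d<0.21$, with probability greater than $1/2$ the event $\mathcal D$ holds and the walk has 13 successes without a collision.

*Step 4: the endpoint.* On this event let $S^*=\{j_1,\dots,j_N\}$ and $i\notin S^*$. Then $l_i=-1$ in every work cell. If coordinate $i$ was ever raised to $-0.9$, its final value is at most $-0.8$. Otherwise its final value is at most $\rho-12\rho/2=-1/2$. Every coordinate is at most $1$, so the endpoint satisfies $0\preceq_{\Pi_\lambda}x\le z^{S^*}$. ∎

*Proof of Theorem 2.* By Lemma A3 and symmetry, each $S$ of size $N$ satisfies $\mathbf P(0\preceq z^S)\ge\pi_0:=\frac12\binom dN^{-1}$ at every lifetime.

Return to $[0,1]^d$. As $\lambda\to\infty$, $\Delta(\Pi_\lambda)$ decreases to a limit $\Delta_\infty$. For $0<t<1/2$, restrict the process to the cubes $x+[-t,t]^d$ and apply (A.3). Letting $\lambda\to\infty$ gives
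$$2\,\mathbf E\Delta_\infty\ge\pi_0\int_{[t,1-t]^d}\big(m(x)-m(x+tz^S)\big)_+\,dx.$$

Suppose $\mathbf E\Delta_\infty=0$. Then all these integrals vanish. Letting $t\to0$ gives $z^S\cdot\nabla m\ge0$ in the sense of distributions on $(0,1)^d$. The average of $z^S$ over $S$ has every coordinate equal to $-\frac12+\frac{3N}{2d}<0$, so $\sum_i\partial_im\le0$. Each $\partial_im$ is nonnegative, so all of them vanish. This contradicts the assumption that $m$ is nonconstant.

Thus $\mathbf E\Delta_\infty>0$. Every pruning is coarser than some $\Pi_\lambda$, so $\mathcal A_n\ge(\mathbf E\Delta_\infty)^2$. Theorem 1 completes the proof. ∎

### A.3 Logarithmic rates

In a planar partition, define the *leftmost path* from $x$ as follows. Move left to the edge of the current cell, move up until a new cell is entered, and repeat. Every point $y$ on this path satisfies $x\preceq_\Pi y$.

Let $H_\lambda$ be the increasing compound Poisson process whose jumps larger than $y$ occur at rate $(1-e^{-\lambda y})/y$. By Frullani's integral,
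$$\mathbf Ee^{-\theta H_\lambda(z)}=e^{-z\Psi},\qquad\Psi=\theta\ln(1+\lambda/\theta).$$
Let $T_\lambda(h)=\inf\{z:H_\lambda(z)>h\}$, with $T_0=\infty$.

**Lemma A4.** *Under $MP(\lambda)$ on $[0,1]^2$, the leftward displacement of the leftmost path from $x$, on reaching height $x_2+h\le1$ with $h>0$, has the law of $\min(T_\lambda(h),x_1)$.*

*Proof.* By restriction, we may start at the lower right corner of a $w\times h$ rectangle, with $w=x_1$. Denote the displacement by $D(w,h,\lambda)$. Conditioning on the first cut, made at time $\tau$, gives a recursion in distribution.

- If $\tau>\lambda$, then $D=w$.
- If the cut is vertical, at distance $w'$ from the right side, then $D\sim D(w',h,\lambda-\tau)$.
- If the cut is horizontal, at height $y$, then $D=D_0+D_1$. Here $D_0\sim D(w,y,\lambda-\tau)$ and, given $D_0$, $D_1\sim D(w-D_0,h-y,\lambda-\tau)$.

This recursion determines the laws for $w,h\le1$. Indeed, since $w+2h\le3$, induction on $k$ bounds the total variation distance between two solutions by $(3\lambda)^k/k!$ for every $k$. It remains to check that $\min(T_\lambda(h),w)$ is a solution.

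With $T'_\lambda$ an independent copy of $T_\lambda$, put
$$F_\lambda(z,h)=\mathbf P(T_\lambda(h)>z),\qquad I_\lambda(z,h)=\int_0^h\mathbf P\big(T_\lambda(y)+T'_\lambda(h-y)>z\big)\,dy.$$
For $0<z<w$, the recursion requires
$$F_\lambda=e^{-\lambda(w+h)}+\int_0^\lambda e^{-(\lambda-t)(w+h)}\big[(w-z)F_t+I_t\big]\,dt.$$
As $F_0=1$, this is equivalent to
$$\partial_\lambda F_\lambda=-(z+h)F_\lambda+I_\lambda.\tag{A.4}$$

Take Laplace transforms in $(z,h)\in(0,\infty)^2$, with variables $(\zeta,\theta)$. Since $F_\lambda(z,h)=\mathbf P(H_\lambda(z)\le h)$,
$$\hat F=\frac1{\theta(\zeta+\Psi)},\qquad\hat I=\frac1\zeta\Big[\frac1{\theta^2}-\Big(\frac1\theta-\zeta\hat F\Big)^2\Big]=\frac{\zeta+2\Psi}{\theta^2(\zeta+\Psi)^2}.$$
The transform of the right side of (A.4) is
$$(\partial_\zeta+\partial_\theta)\hat F+\hat I=\frac{\Psi-\theta-\theta\,\partial_\theta\Psi}{\theta^2(\zeta+\Psi)^2}=-\frac1{(\theta+\lambda)(\zeta+\Psi)^2}=\partial_\lambda\hat F.$$
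After integration in $\lambda$, the two sides of (A.4) are continuous in $(z,h)$ and have equal transforms. They are therefore equal. ∎

For the rest of this subsection let $\lambda\ge1$ and $a=1/(1+\ln\lambda)$.

**Lemma A5.** *For $0<h\le1$, $0<\epsilon<1$ and $t>0$,*
$$\mathbf P\big(T_\lambda(h)\le(1-\epsilon)ah\big)\le3a/\epsilon^2,\qquad\mathbf P(T_\lambda(h)>ta)\le e^{1-t/2}.$$
*Moreover, $T_\lambda(h)/a\to h$ in $L^2$ as $\lambda\to\infty$.*

*Proof.* With $z=(1-\epsilon)ah$, the first event is $\{H_\lambda(z)>h\}$. A jump larger than $h$ occurs by time $z$ with probability at most $z/h\le a$. The sum of the other jumps has mean at most
$$z\int_0^1\min(\lambda,1/y)\,dy=(1-\epsilon)h,$$
and variance at most $2zh\le2ah^2$. Chebyshev's inequality gives the first bound.

Next, Markov's inequality gives $\mathbf P(T_\lambda(h)>z)\le e^{\theta h}(1+\lambda/\theta)^{-\theta z}$. Taking $\theta=1$ and using $a\ln(1+\lambda)\ge1/2$ gives the second bound. For $z=(h+\epsilon)a$, the right side tends to $e^{-\theta\epsilon}$, and $\theta$ is arbitrary. Together with the first bound, this shows $T_\lambda(h)/a\to h$ in probability. The second bound upgrades the convergence to $L^2$. ∎

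Now let $d\ge2$, and let $e_1,e_2$ be the first two coordinate vectors. Restrict the partition to the $(x_1,x_2)$-plane through $x$. If $x_1>(1-\epsilon)ah$ and $x_2+h\le1$, the two lemmas give
$$\mathbf P\big(x\preceq_{\Pi_\lambda}x-(1-\epsilon)ah\,e_1+he_2\big)\ge1-3a/\epsilon^2.\tag{A.5}$$

*Proof of Theorem 3.* A pruning at one lifetime is also a pruning at any larger lifetime, so we may assume that $\lambda$ is large.

(a) Relabel the coordinates so that $m$ does not depend on $x_2$ and $\partial_1m\ne0$ as a distribution. Let $\bar m(x_1)$ be the integral of $m$ over the other coordinates. Then $V=\bar m(1-)-\bar m(0+)>0$.

For $x\in[0,1]^d$ and $t\in(x_2,1)$, set
$$\delta=(1-\epsilon)a(t-x_2),\qquad x'=x-\delta e_1+(t-x_2)e_2,$$
with the first coordinate read modulo $1$. With $\psi(x)=x_2-\frac12$, every bounded function $u$ satisfies
$$\iint\big(u(x')-u(x)\big)\,dt\,dx=2\langle u,\psi\rangle.$$

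Call $(x,t)$ *good* if $x_1>\delta$ and $x\preceq_{\Pi_\lambda}x'$. Let $\eta$ be the measure of the remaining pairs, and let $\Gamma$ be the integral of $m(x)-m(x')$ over the good pairs. By (A.5), $\mathbf E\eta\le2a/\epsilon^2$.

For $x_1>\delta$ we have $m(x)-m(x')\ge0$. At fixed $(x_2,t)$, its integral over this region is
$$\int_{1-\delta}^1\bar m-\int_0^\delta\bar m=\delta\,(V-o(1)),$$
uniformly as $\lambda\to\infty$. Since $\iint_{s<t}(t-s)\,ds\,dt=1/6$, (A.5) gives $\mathbf E\Gamma\ge(1-\epsilon-o(1))aV/6$.

Let $g$ be any random element of $\mathcal M(\Pi_\lambda)$, and let $u=g-m$. On good pairs, $u(x')-u(x)\ge m(x)-m(x')$. Applying Cauchy–Schwarz on the other pairs gives $2\langle u,\psi\rangle\ge\Gamma-2\sqrt\eta\,\|u\|$. Hence
$$\mathbf E\langle g-m,\psi\rangle\ge(1-\epsilon-o(1))\frac{aV}{12}-\frac{\sqrt{2a}}\epsilon\big(\mathbf E\|g-m\|^2\big)^{1/2}.\tag{A.6}$$

Take $\epsilon=1/2$ and $g=g_{\Pi^b}$, and average over $b$. By Lemma A2, $y=\mathbf E\|\bar g-m\|$ satisfies $y+C\sqrt{ay}\ge ca$. Thus $y\ge c'a$, and Lemma A1(i) gives the claim.

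(b) Suppose $\partial_2m(x^0)=0$ and $\partial_1m(x^0)=2\gamma>0$. Let $Q\subset[0,1]^d$ be a cube of side $2h$ containing $x^0$, where $h=c_1a$. If $c_1$ is small enough, then $\partial_1m\ge\gamma$ and $\partial_2m\le a\gamma/4$ on $Q$.

Put $v=-\frac12ah\,e_1+he_2$ and $A=Q\cap(Q-v)$. The set $A$ has volume at least $h^d$, and $m(x)-m(x+v)\ge ah\gamma/4$ on it. By (A.3) and (A.5), $\mathbf E\Delta(\Pi_\lambda)\ge ca^{d+2}$. Theorem 1 completes the proof. ∎

*Proof of Theorem 4.* Let $\Lambda_1(x)$ be the abscissa at which the leftmost path from $x$ reaches the top of the square. Paths starting in the same cell merge on its left edge, so $\Lambda_1$ is constant on cells.

To see that $\Lambda_1$ is monotone, extend all horizontal cuts across the square. In each resulting strip, the path replaces its abscissa by the left endpoint of the interval containing it. These maps are nondecreasing, which gives monotonicity in $x_1$. They never increase their argument, which gives monotonicity in $x_2$.

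Define $\Lambda_2$ by exchanging the coordinates. Then $m(\Lambda_1,\Lambda_2)\in\mathcal M(\Pi_\lambda)$, and Lemmas A4 and A5 give $\mathbf E|\Lambda_j(x)-x_j|^2\le Ca^2$.

A bounded monotone function is continuous almost everywhere, so $\mathbf E\Delta(\Pi_\lambda)^2\to0$. If $m$ is $p$-Hölder, then $\mathbf E\Delta(\Pi_\lambda)^2\le Ca^{2p}$. Parts (a) and (b) follow from Theorem 1.

For (c), note that $\beta>1$, so $\tilde g=\Lambda_1+a/2$ lies in $\mathcal M(\Pi_\lambda)$ for large $\lambda$. Lemmas A4 and A5 and dominated convergence give
$$\mathbf E\|(\tilde g-m)/a-\psi\|^2\to0.$$
For squared loss, $g_{\Pi_\lambda}$ is the projection of $m$ onto $\mathcal M(\Pi_\lambda)$. Since $\|\psi\|^2=1/12$, the error $u=g_{\Pi_\lambda}-m$ satisfies $\mathbf E\|u\|^2\le(1+o(1))a^2/12$.

Inserting this into (A.6), with $V=1$ and $\epsilon$ arbitrary, gives $\mathbf E\langle u,\psi\rangle\ge(1-o(1))a/12$. Therefore
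$$\mathbf E\|u/a-\psi\|^2\le\tfrac1{12}-\tfrac2{12}+\tfrac1{12}+o(1)=o(1).$$
Average over the trees, and use Lemma A1(i) together with $\varepsilon_n/a\to0$ and $a\ln\lambda_n\to1$. ∎

### A.4 Breiman's forest and Poisson grids

*Proof of Theorem 5.* Let $0<c_0\le\partial_jm\le c_1$ for all $j$. We show that, with probability bounded below, a tree has a leaf that spans the whole first coordinate and stays away from the boundary in the others.

*Step 1: early splits are balanced.* Let $P'$ be the empirical measure of the subsample. For a box $A$, let $m_A$ be the average of $m$ over $A$, and put
$$\hat\Phi(A)=\frac{(P'Y\mathbb I_A)^2}{P'\mathbb I_A},\qquad\Phi(A)=|A|\,m_A^2,$$
with $0/0=0$. The algorithm splits $A$ into $A_0,A_1$ by maximizing the empirical gain $\hat\Phi(A_0)+\hat\Phi(A_1)-\hat\Phi(A)$.

Boxes form a VC class, so $P'Y^k\mathbb I_A$ converges to its mean uniformly in $A$ for $k=0,1,2$. Small boxes are controlled by $\hat\Phi(A)\le P'Y^2\mathbb I_A$ and $\Phi(A)\le\mathbf EY^2\mathbb I_A\le C|A|$. Hence $\sup_A|\hat\Phi(A)-\Phi(A)|\to0$ in probability.

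A split of a side of length $w_j$ in proportions $t$ and $1-t$ has population gain
$$G=|A|\,t(1-t)(m_{A_1}-m_{A_0})^2,\qquad\text{where}\quad\frac{c_0w_j}2\le m_{A_1}-m_{A_0}\le\frac{c_1w_j}2.$$
Set $\alpha=c_0^2/(8c_1^2)$. Consider any box whose sides are all at least $\alpha/4$ and whose longest candidate side has length $w>1/4$. Halving that side gives $G\ge|A|c_0^2w^2/16$, which is bounded below.

So there is an event $\mathcal E$, determined by the subsample and with probability tending to one, on which every such box is split with $G\ge|A|c_0^2w^2/32$. This implies $(tw_j)((1-t)w_j)\ge\alpha w^2$. Both factors are at most $w$, so both pieces of the cut side have length at least $\alpha/4$.

*Step 2: reaching the interior.* Condition on a subsample in $\mathcal E$, and follow the nodes containing the centre of the cube. While one of the sides $2,\dots,d$ exceeds $1/4$, require that the candidate set omit feature $1$ and contain the longest of these sides. Each requirement has conditional probability at least $\binom dq^{-1}$.

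By Step 1, each such split reduces the sum of the side lengths by at least $\alpha/4$ and keeps every side at least $\alpha/4$. After at most $\lceil4d/\alpha\rceil$ steps we reach a node $[0,1]\times A'$ with $A'\subset[\frac14,\frac34]^{d-1}$.

*Step 3: a surviving branch.* Assign independent candidate sets to this node and to all its potential descendants. Call a node *open* if its set omits feature $1$. This has probability $1-q/d>1/2$. The open nodes form a supercritical branching process, and an infinite open ray starts at our node with probability $(d-2q)/(d-q)>0$.

The leaf on this ray has never been cut along feature $1$. Thus it contains both $(0,z)$ and $(1,z)$ for some $z\in[\frac14,\frac34]^{d-1}$. These points remain in a common cell after any pruning $\Pi$.

Put $\eta=c_0/(4dc_1)$. For every $v\in[0,\eta]^d$,
$$(1,z)-v\preceq_\Pi(0,z)+v,\qquad m((1,z)-v)-m((0,z)+v)\ge c_0-2dc_1\eta=\frac{c_0}2.$$
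Integrating over $v$ gives $\Delta(\Pi)\ge c_0\eta^d/4$. Hence $\liminf\mathcal A_n>0$. The proof of Theorem 1, with Lemma A1(i) applied to each subsample, gives $\mathbf E\|\hat h_n-m\|\ge c\,\mathcal A_n-C\varepsilon_{n'}$, which proves the claim. ∎

*Proof of Theorem 6.* On a grid, the map $\Lambda$ sending $x$ to the lower corner of its cell preserves the coordinatewise order. So $m\circ\Lambda\in\mathcal M(\Pi)$. Also $\mathbf E|x-\Lambda(x)|^2\le2d/\lambda_n^2$.

Continuity of $m$ almost everywhere gives $\mathbf E\Delta(\Pi)^2\to0$, and Theorem 1 gives consistency. If $m$ is $p$-Hölder, then $\mathbf E\Delta(\Pi)\le C\lambda_n^{-p}$. The expected number of cells is $(1+\lambda_n)^d$. The stated bound follows from (A.1), Lemma A1(ii) and Jensen's inequality. ∎
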